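# Unseen Clients: Sharp Transfer Guarantees for Decision-focused Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decision-focused federated learning, clients with different objectives and feasible sets train one cost predictor with the SPO+ loss or its smoothed version, RSPO+. We ask what their training risk says about a client who took no part in training. Existing heterogeneity bounds are informative only when this newcomer is close to the participants. We give two answers that need no closeness.

First, suppose that $N$ clients are drawn from an arbitrary population. The newcomer's regret is then at most twice the federated risk plus an error that does not depend on the model class. We determine this error up to universal constants in terms of $N$, the decision dimension $d$, the Gaussian width of the feasible sets, the covariate overlap and the smoothing. For SPO+ with unrestricted sets and shared covariates, it is $\min\{1,d/N\}$. A suitable choice of predictor lowers it to $\min\{1/\sqrt N,\sqrt d/N\}$, and no rule does better. Zero federated *regret*, in contrast, can hide constant newcomer regret for every $N$.

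Second, consider a fixed newcomer who shares the participants' costs. Up to a squared logarithm, its worst-case regret is determined by how nearly its feasible set is a Minkowski summand of a multiple of their average set.

## 1 Introduction

Decision-focused learning judges a predicted cost vector $\hat c$ by the decision that solves $\min_{w\in S}\hat c^Tw$. Its standard convex surrogate is SPO+ [3]. Ziliaskopoulos, Vinel and Wang [1] study federations in which each client has its own objective map and feasible set, and they train a shared predictor with the smoothed surrogate RSPO+.

One of their experiments trains on 18 electricity-market clients and deploys the model on a nineteenth, where it works well. The relevant guarantee in [1] bounds one client's regret by the other clients' losses plus

$$
O\big(\lambda+c_d/\lambda+\sqrt{\delta/\lambda}+\delta\big). \tag{1}
$$

Here $\lambda$ is the smoothing parameter, $c_d$ is the distance between objectives, and $\delta$ is the Hausdorff distance between feasible sets. This bound does not improve as clients are added, and it is vacuous for a diverse federation. We therefore ask:

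> *How many clients must a federation have before its RSPO+ risk certifies the regret of an unseen client, and which unseen clients does a given federation certify?*

Our contributions are the following.

- We find the sharp error of a certificate that holds for **all predictors at once**, regardless of architecture or training method (Theorem 1). The upper and lower bounds match in all five parameters, logarithms included.
- We find the sharp rate for the **best choice of predictor** (Theorem 2). The main tool is a leave-one-out inequality for the mean of a Gibbs measure. It saves a factor of up to $\sqrt d$ in the number of clients over an arbitrary risk minimizer.
- We characterize transfer to a **given newcomer** through approximate Minkowski summands, with no dependence on the dimension (Theorem 3).

**Table 1.** Clients needed for small newcomer regret $\varepsilon$, with unrestricted feasible sets and shared covariates, when some predictor has zero population SPO+ risk.

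| Choice of predictor | Number of clients |
|---|---|
| Any with zero federated regret | No finite number, for $d\ge3$ |
| Any with zero federated SPO+ risk | $\Theta(d/\varepsilon)$ |
| Best possible rule | $\Theta(\min\{1/\varepsilon^2,\ \sqrt d/\varepsilon\})$ |

## 2 Related Work

**Decision-Focused Learning.** The generalization bounds of [4] concern new samples for a fixed feasible set, and [5] describes the population SPO+ minimizers for a fixed set. The federated analyses [1, 2] compare clients through pairwise distances. The second difference used below is an intermediate step in the derivation of SPO+ [3]. It is a form of the structured ramp loss [6] and of the perturbation gradient loss [7].

**Generalization across Clients.** The gap between participating and unseen clients was studied empirically in [8] and bounded through the complexity of the model class in [9]. Our bounds involve only the dimension of the prediction.

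At a single covariate value, each client becomes one sample in a stochastic convex optimization problem. In that setting, arbitrary empirical minimizers can need $\Omega(d/\varepsilon)$ samples [10], and $O(d\log(1/\varepsilon)/\varepsilon+1/\varepsilon^2)$ samples suffice [11]. Theorem 1 has no such logarithm for unrestricted sets and gives smaller, sharp rates for narrow ones. Its upper bound applies a PAC-Bayes inequality [15] at every loss level. Its lower bound extends Feldman's packing construction [10].

For a well-chosen predictor, smoothness gives the rate $1/(\lambda N)$ at zero optimal risk [12]. This becomes $1/\sqrt N$ once the smoothing bias is counted. Also at zero risk, the nested body chasing algorithm of [13] gives $\sqrt{d\log d}/N$ by online-to-batch conversion. Theorem 2 reaches the optimal $\sqrt d/N$ and allows positive risk. It draws on the Gaussian-weighted centroids of [13] and the regularized Gibbs measures of [14].

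**Comparison of Decision Problems.** Whitmeyer [16] showed that information is always more valuable in one decision problem than in another exactly when their value functions differ by a convex function. De Lara [17] related this to Minkowski addition. Proposition 3 is the SPO+ counterpart and follows the summand criterion of Shephard [18]. The new result in this direction is the approximate converse in Theorem 3. It uses dyadic averaging from the theory of approximate convexity [19, 20].

## 3 Method

All proofs are in the Appendix. Norms are Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^d$, and $d\ge2$. The letter $C$ and the symbols $\lesssim$, $\asymp$ refer to universal constants. Let $\xi_S(u)=\max_{w\in S}u^Tw$, and for $0\le\lambda\le1$ let

$$
\Phi_{\lambda,S}(u)=\max_{w\in S}\big\{u^Tw-\tfrac\lambda2\|w\|^2\big\}.
$$

The RSPO+ loss [1] is the Bregman divergence

$$
\ell^\lambda_S(c,\hat c)=\Phi_{\lambda,S}(c-2\hat c)-\Phi_{\lambda,S}(-c)-2(c-\hat c)^Tw^\star,
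\qquad w^\star\in\partial\Phi_{\lambda,S}(-c).
$$

For $\lambda=0$ this is SPO+, with any fixed measurable choice of $w^\star$. Regret refers to the unregularized decision, with ties broken adversarially:

$$
\operatorname{reg}_S(c,\hat c)=\max\big\{c^Tw:\ w\in\arg\min_{v\in S}\hat c^Tv\big\}-\min_{w\in S}c^Tw .
$$

**Assumption 1 (Normalization).** Feasible sets are nonempty compact convex subsets of $\mathbb B$. Objective maps and predictors are measurable maps from the covariate space $\mathcal X$ to $\mathbb B$.

Under this assumption, $\ell_S^\lambda(c,\cdot)$ is nonnegative, convex and $4$-Lipschitz on $\mathbb R^d$.

### 3.1 A Loss between Regret and RSPO+

Define the second difference

$$
\Delta_S(c,\hat c)=\xi_S(c-2\hat c)+\xi_S(-c)-2\xi_S(-\hat c).
$$

**Proposition 1 (Sandwich).** For all $c,\hat c\in\mathbb R^d$,

$$
0\le\operatorname{reg}_S(c,\hat c)\le\Delta_S(c,\hat c)\le\ell_S^\lambda(c,\hat c)+\lambda .
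$$

Moreover, $\Delta_{S+Z}=\Delta_S+\Delta_Z$. For $c,c',\hat c\in\mathbb B$,

$$
|\Delta_S(c,\hat c)-\Delta_{S'}(c',\hat c)|\le2\|c-c'\|+6\,d_H(S,S').
$$

In particular, the regret of the unregularized decision obeys a bound of type (1) with error $\lambda+2c_d+6\delta$. We next dispense with closeness altogether.

### 3.2 A Random Newcomer

A client is a triple $(S,c,\rho)$. Here $S$ is its feasible set, $c$ is its objective map, and $\rho$ is the density of its covariates with respect to the population covariate law $\mu$. The $N$ participants and the newcomer are drawn independently from one population. Write $\mathsf P$ for the population average and $\mathsf P_N$ for the average over participants. Thus $\mathsf P\rho(x)=1$. Define

$$
\operatorname{Reg}(g)=\mathsf P\!\int\operatorname{reg}_S(c(x),g(x))\,\rho(x)\,d\mu(x),
\qquad
F_N^\lambda(g)=\mathsf P_N\!\int\ell^\lambda_S(c(x),g(x))\,\rho(x)\,d\mu(x).
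$$

The population risk $F^\lambda$ is defined like $F_N^\lambda$, with $\mathsf P$ in place of $\mathsf P_N$.

**Assumption 2 (Overlap).** Every client has $\rho\le M$, for an integer $1\le M\le N$.

**Assumption 3 (Width).** Every client has $\mathbb E\,\xi_S(W)\le\omega$, where $W$ is a standard Gaussian vector and $\omega\ge1$.

Shared covariates correspond to $M=1$. One can always take $\omega=\sqrt d$. For polytopes with at most $v\ge2$ vertices, one can take $\omega=\sqrt{2\log v}$. Put

$$
n=N/M,\qquad k=\min\{d,n\},\qquad L=\min\{k,\ \omega^2+\log(n/k)\}.
$$

**Theorem 1 (Sharp certificate for all predictors).** With the outer supremum over populations satisfying Assumptions 1–3, and the inner one over all predictors,

$$
\boxed{\ \sup\ \mathbb E\sup_g\big[\operatorname{Reg}(g)-2F_N^\lambda(g)\big]\ \asymp\ \lambda+\frac{\sqrt{kL}}{n}\ }
$$

The term $\sqrt{kL}/n$ is attained, up to a constant, by polyhedral clients with a common objective and by predictors with $F_N^\lambda(g)=0$.

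**Remark 1 (Regimes).** For unrestricted sets, the second term is $\min\{1,d/n\}$. For narrow sets it passes through three regimes:

- For $n\le d$, it is $\min\{1,\omega/\sqrt n\}$.
- For $n>d$ and $\omega^2+\log(n/d)\le d$, it is $\sqrt{d(\omega^2+\log(n/d))}/n$.
- For larger $n$, it is $d/n$.

Smoothing enters only as a bias. It does not reduce the worst-case number of clients.

The surrogate cannot be replaced by the quantity that it bounds.

**Proposition 2 (Regret does not certify regret).** Let $d=3$ and $M=1$. For every $N$ there is a population with a common objective such that, with probability at least $1/2$, some constant predictor has zero regret on every participant and $\operatorname{Reg}(g)\ge1/4$.

### 3.3 The Best Choice of Predictor

Theorem 1 has to cover the worst minimizer of the federated risk. Averaging over good predictions does better. For nonnegative convex functions $f_i$ and an index set $I$, define

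$$
\pi_I(dz)\ \propto\ \exp\Big(-\frac d2\|z\|^2-\beta\sum_{i\in I}f_i(z)\Big)dz,
\qquad \bar z_I=\int z\,\pi_I(dz). \tag{2}
$$

**Lemma 1 (Leave-one-out inequality).** There is a universal $\theta>0$ with the following property. Let $f_1,\dots,f_m:\mathbb R^d\to[0,\infty)$ be convex and $G$-Lipschitz, and let $\beta=\theta\sqrt d/G$. Then

$$
\sum_{i=1}^m f_i\big(\bar z_{[m]\setminus\{i\}}\big)\le2\min_{z\in\mathbb B}\sum_{i=1}^mf_i(z)+\frac{3G\sqrt d}{\theta}.
$$

The additive term does not grow with $m$. When $n\ge d$, we apply (2) at each covariate value to the clients' weighted RSPO+ losses. When $n<d$, averaged subgradient descent suffices.

**Theorem 2 (Optimal rule).**

1. There is a rule mapping the $N$ participants to a predictor $\hat g$ such that, under Assumptions 1–2,
$$
\boxed{\ \mathbb E\operatorname{Reg}(\hat g)\le2\inf_gF^\lambda(g)+\lambda+C\min\Big\{\frac1{\sqrt n},\frac{\sqrt d}{n}\Big\}\ }
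$$
2. For every rule, randomized or not, there is a population satisfying Assumptions 1–3 with $\omega=1$ for which $\inf_gF^\lambda(g)=0$ and $\mathbb E\operatorname{Reg}(\hat g)\gtrsim\min\{1/\sqrt n,\sqrt d/n\}$.

The width of the feasible sets therefore affects the worst minimizer but not the best rule.

### 3.4 A Given Newcomer

Now fix sets $S_1,\dots,S_N$, positive weights $q_i$ summing to one, and a newcomer with feasible set $S$. All of them share the same covariates and costs. Write

$$
\bar S=\sum_iq_iS_i,\qquad\bar\ell^\lambda=\sum_iq_i\ell^\lambda_{S_i}.
$$

The largest newcomer regret compatible with federated risk $\varepsilon$ is

$$
\Psi_\lambda(\varepsilon)=\sup\big\{\mathbb E\operatorname{reg}_S(c,\hat c):\ \mathbb E\,\bar\ell^\lambda(c,\hat c)\le\varepsilon\big\},
$$

where the supremum is over all laws of $(c,\hat c)$ on $\mathbb B^2$. Its geometric counterpart is

$$
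\mathcal K(\varepsilon)=\inf\big\{t\varepsilon+d_H(S+Z,\ t\bar S):\ t\ge0,\ Z\subset\mathbb R^d\text{ nonempty, compact and convex}\big\}.
$$

Recall that $S$ is a *Minkowski summand* of $t\bar S$ if $S+Z=t\bar S$ for some such $Z$.

**Theorem 3 (Transfer and approximate summands).** Let $\varepsilon>0$ and $\lambda\le\varepsilon$, and write $\Psi=\Psi_\lambda(\varepsilon)\in[0,2]$. Then

$$
\boxed{\ \tfrac16\,\Psi\ \le\ \mathcal K(\varepsilon)\ \le\ C\,\Psi\log^2(8/\Psi)\ }
$$

where the right side is read as zero when $\Psi=0$.

Every distribution-free transfer guarantee thus comes from an approximate Minkowski decomposition. For polytopes and SPO+, the limit of small risk has an exact description.

**Proposition 3 (Polyhedral dichotomy).** Suppose that $S$ and all $S_i$ are polytopes. Let $\kappa$ be the least $t\ge0$ for which $S$ is a summand of $t\bar S$, with $\kappa=\infty$ if there is none.

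1. If $\kappa<\infty$, then $\operatorname{reg}_S\le\kappa\,\bar\ell^0$ everywhere, and no smaller nonnegative constant works.
2. If $\kappa=\infty$, then some pair $(c,\hat c)$ has $\bar\ell^0(c,\hat c)=0<\operatorname{reg}_S(c,\hat c)$.

## 4 Case Study: Energy Procurement

In the PJM task of [1], a client with integer demand $j$ has feasible set

$$
T_j=\{w\in[0,1]^d:\ \mathbf 1^Tw=j\},\qquad 1\le j\le d-1 .
$$

Proposition 3 is invariant under a common rescaling, so it applies to these sets. The function $\xi_{T_j}$ is the sum of the $j$ largest coordinates. It has a kink exactly where the $j$th and $(j+1)$st largest coordinates tie. At a generic such point its gradient jumps by a vector $e_a-e_b$. The proof of Proposition 3 computes $\kappa$ by comparing these jumps, which has two consequences.

**Neighboring demands are not covered.** A newcomer with integer demand $j$ has $\kappa<\infty$ if and only if some participant has demand $j$. The demand levels in [1] are $4,6,8,10,12$. A predictor can have zero SPO+ loss on all of them and still misorder the seventh and eighth cheapest hours. A newcomer with demand $7$ then has positive regret.

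**Distant problems can be covered.** Every edge of a matroid base polytope $Q$ is a translate of some $[e_a,e_b]$ [21]. At a generic tie of two coordinates, exactly one $\xi_{T_j}$ has the same jump. Therefore

$$
\operatorname{reg}_Q(c,\hat c)\le\sum_{j=1}^{d-1}\ell^0_{T_j}(c,\hat c).
$$

A federation containing every demand level thus certifies every matroid constraint on the hours, such as separate quotas for different parts of the day.

## 5 Conclusions

A decision-focused federation can certify unseen clients without being homogeneous. For random newcomers, the number of participants needed is governed by the decision problem and the covariate overlap, and not by the size of the model. We determined this number both for arbitrary predictors and for the best rule. For a given newcomer, transfer is governed by approximate Minkowski summands.

**Limitations.** We treat each participant's risk as known, so sampling error within a client must be controlled separately, for example on held-out data. The lower bound in Theorem 1 concerns the worst zero-risk predictor, which a particular optimizer may avoid. The rule in Theorem 2 acts separately at each covariate value, and we make no claim about its computation or communication cost. We do not know whether the squared logarithm in Theorem 3 is necessary.

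## Appendix: Proofs and Derivations

We use four standard facts.

- **(F1) Gaussian concentration.** If $h$ is $G$-Lipschitz, then $\Pr[h(W)>\mathbb Eh(W)+Gt]\le e^{-t^2/2}$ for $t\ge0$.
- **(F2) Poincaré inequality [22].** If $\nu\propto e^{-d\|z\|^2/2-U(z)}$ with $U$ convex, then $\operatorname{Var}_\nu h\le\frac1d\mathbb E_\nu\|\nabla h\|^2$ for Lipschitz $h$.
- **(F3) Moment comparison [23].** There is a universal $C_0$ such that $\|A\|_{L^2(\nu)}\le C_0\|A\|_{L^1(\nu)}$ for every log-concave probability measure $\nu$ and every affine function $A$.
- **(F4) Averaged subgradient descent [24].** Let $f_1,\dots,f_N$ be i.i.d. convex functions whose Lipschitz constants have second moment at most $G^2$. One projected pass over them, with averaging, returns $\bar z\in\mathbb B$ with $\mathbb E\,\mathsf Pf(\bar z)\le\min_{\mathbb B}\mathsf Pf+G/\sqrt N$.

### Proof of Proposition 1: Sandwich

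If $w$ minimizes $\hat c^Tw$ over $S$, then

$$
\xi_S(c-2\hat c)\ge c^Tw+2\xi_S(-\hat c).
$$

Since $\xi_S(-c)=-\min_{v\in S}c^Tv$, this gives $\operatorname{reg}_S\le\Delta_S$.

Write $\Phi=\Phi_{\lambda,S}$. The subgradient inequality gives $(c-\hat c)^Tw^\star\le\Phi(-\hat c)-\Phi(-c)$. Using $\xi_S-\lambda/2\le\Phi\le\xi_S$, we obtain

$$
\ell_S^\lambda(c,\hat c)\ge\Phi(c-2\hat c)+\Phi(-c)-2\Phi(-\hat c)\ge\Delta_S(c,\hat c)-\lambda .
$$

The remaining claims follow because support functions are additive, $\xi_S$ is $1$-Lipschitz, and $|\xi_S(u)-\xi_{S'}(u)|\le\|u\|\,d_H(S,S')$. Nonnegativity, additivity and the Hausdorff estimate hold for compact convex sets of any size. ∎

### Proof of Theorem 1: Upper Bound

**Step 1: Reduction to one covariate value.** For fixed $x$, write $\rho=\rho(x)$ and $\phi(z)=\Delta_S(c(x),z)$. Proposition 1 gives, for every $g$,

$$
\operatorname{Reg}(g)-2F_N^\lambda(g)\le2\lambda+\int\sup_{z\in\mathbb B}\big[\mathsf P\rho\phi(z)-2\,\mathsf P_N\rho\phi(z)\big]\,d\mu(x).
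$$

It suffices to bound the expected supremum for each $x$. By continuity, we may restrict $z$ to a countable dense set. We have $\phi\ge0$ everywhere and $\phi\le6$ on $\mathbb B$. Subadditivity of $\xi_S$ gives

$$
|\phi(z+u)-\phi(z)|\le|u|_S:=2\xi_S(u)+2\xi_S(-u).
$$

The seminorm $|\cdot|_S$ is $4$-Lipschitz, and $\mathbb E|W|_S\le4\omega$. For $s>0$, set

$$
H(s)=\mathbb E\sup_z\big[\mathsf P\rho\mathbf 1\{\phi(z)>s\}-1.8\,\mathsf P_N\rho\mathbf 1\{\phi(z)>0.9s\}\big].
$$

Integrating the indicators over $s$ shows that the expected supremum is at most $\int_0^\infty H(s)\,ds$. Also $H\le1$, and $H(s)\le0$ for $s\ge6$.

**Step 2: One loss level.** Fix $s$. Suppose that a random vector $U$ and a probability measure $\pi_0$ satisfy

$$
\Pr[|U|_S>s/20]\le p\le0.1\ \text{ for every admissible }S,
\qquad
\mathrm{KL}(\operatorname{Law}(z+U)\,\|\,\pi_0)\le K\ \text{ for all }z\in\mathbb B .
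$$

We claim that

$$
H(s)\le1.8\,(K/n+p). \tag{3}
$$

Let $Y(v)=\rho\mathbf 1\{\phi(v)>0.95s\}$, which lies in $[0,M]$. The first condition gives

$$
0.9\,\rho\mathbf 1\{\phi(z)>s\}\le\mathbb E_UY(z+U)\le\rho\mathbf 1\{\phi(z)>0.9s\}+p\rho. \tag{4}
$$

Let $R(v)=(1-e^{-1})\mathsf PY(v)-\mathsf P_NY(v)$. Since $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$, independence gives $\mathbb Ee^{nR(v)}\le1$ for each $v$. By the variational formula for relative entropy,

$$
\sup_z\ n\,\mathbb E_UR(z+U)\le K+\log\int e^{nR}\,d\pi_0 .
$$

The last term has nonpositive expectation by Jensen's inequality. Combining this with (4) and $0.9(1-e^{-1})>1/1.8$ proves (3).

**Step 3: Bounded noise.** Take $U$ uniform on $(s/80)\mathbb B$ and $\pi_0$ uniform on $(1+s/80)\mathbb B$. Then $p=0$ and $K=d\log(1+80/s)$. Integrating (3) over $(0,6)$, and also using $H\le1$, gives

$$
\int_0^\infty H\le C\min\{1,d/n\}=Ck/n. \tag{5}
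$$

**Step 4: Gaussian noise.** Let $\Omega^2=\omega^2+\log(n/k)$. Write

$$
s=\frac{y\,\Omega}{\sqrt k},\qquad a=\max\{1,y^{1/4}\},\qquad\sigma=\frac{y}{320\,a\sqrt k},
$$

and take $U=\sigma W$. The event $|U|_S>s/20$ is the event $|W|_S>16a\Omega$. Since $16a\Omega\ge4\omega+12a\Omega$, (F1) allows

$$
p=e^{-4.5a^2\Omega^2}\le\frac kn\,e^{-4a^2}<0.1 .
$$

With $\pi_0=\mathcal N(0,(\sigma^2+1/d)I)$, the formula for the relative entropy of Gaussians allows

$$
K=\frac d2\log\Big(1+\frac1{d\sigma^2}\Big)\le\frac1{2\sigma^2}.
$$

There are three cases.

- If $y\ge1$, then $K\le Cky^{-3/2}$.
- If $y<1$ and $k=d$, then $K=\frac k2\log(1+320^2/y^2)$.
- If $y<1$ and $k=n$, we use $H\le1=k/n$ in place of (3).

Hence $H(s)$ is at most $k/n$ times a fixed integrable function of $y$, and $\int_0^\infty H\le C\Omega\sqrt k/n$. The minimum of this bound and (5) is at most $C\sqrt{kL}/n$. ∎

### Proof of Theorem 1: Lower Bound

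**Step 1: The smoothing bias.** Let every client have $S=[-e_1,e_1]$ and $c=\lambda e_1/4$. The predictor $g=0$ has regret $\lambda/2$ and loss $\lambda/8$. The left side of the theorem is therefore at least $\lambda/4$.

**Step 2: The population.** For the second term, replace $d$ by $d-1$ in the definitions of $k$ and $L$. This lowers $\sqrt{kL}$ by a factor of at most two. Set

$$
D=\lfloor L\rfloor,\qquad B=\lfloor k/D\rfloor,\qquad m=\lceil e^{D/64}\rceil,\qquad
p=\frac1{\lceil512n/k\rceil},\qquad\alpha=\frac1{2\sqrt B}.
$$

There exist $m$ unit vectors in $\mathbb R^D$ with pairwise inner products at most $1/4$. Indeed, for normalized random sign vectors, each pair fails with probability at most $e^{-D/32}$, and $\binom m2e^{-D/32}<1$.

Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$. Place a copy of these vectors in each of $B$ orthogonal blocks of $\mathbb R^{d-1}$. Split each copy into $\lceil mp\rceil$ groups of size at most $1/p$.

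Let $\mu$ be uniform on $[M]$. A client picks a uniformly random *cell* $(x,b)\in[M]\times[B]$ and has all its covariate mass at $x$. Independently in each group of block $b$, it selects at most one vector, each with probability $p$. If $J$ is the selected set, the client has

$$
c=(1,0),\qquad S=\operatorname{conv}\big(\{0\}\cup\{\tfrac12(\alpha,-a):a\in J\}\big).
$$

Assumptions 1 and 2 hold. Since $m\le2e^{\omega^2/64}n/k$, the set $S$ has at most $3e^{\omega^2/64}$ vertices, each of norm below $0.56$. Its Gaussian width is therefore at most $0.56\sqrt{2\log3+\omega^2/32}\le\omega$.

**Step 3: Unseen vectors.** Fix a cell. By Markov's inequality, with probability at least $1/2$ it contains at most $2n/B\le4nD/k$ participants. Condition on any such number, and let $V$ count the vectors of its block that none of them selected. Then

$$
\mathbb EV\ge m\,e^{-8pnD/k}\ge m\,e^{-D/64}\ge1 .
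$$

The indicators in $V$ are pairwise nonpositively correlated, so $\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2$. By Cauchy–Schwarz, $V>0$ with conditional probability at least $1/2$. Each cell thus has an unseen vector with probability at least $1/4$.

**Step 4: The predictor.** Let $a_{x,b}$ be an unseen vector of cell $(x,b)$, or zero if there is none. Put

$$
z(x)=\alpha\sum_ba_{x,b},\qquad g(x)=\big(\tfrac34,\ z(x)\big)\in\mathbb B .
$$

A participant at $x$ has $z(x)^Ta\le\alpha/4$ for every $a\in J$. Hence both $-c$ and $c-2g(x)$ have nonpositive inner product with all of $S$. So $\Phi_{\lambda,S}$ vanishes at both points. Also $w^\star=0$, since $c^Tw>0$ on $S\setminus\{0\}$. This gives $F_N^\lambda(g)=0$.

If the newcomer's cell has an unseen vector $a_{x,b}$, the newcomer selects it with probability $p$. The corresponding vertex has predicted cost $-\alpha/8<0$. Every predicted minimizer is then a mixture of nonzero vertices and has true cost $\alpha/2$. Therefore

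$$
\mathbb E\operatorname{Reg}(g)\ge\frac{p\alpha}8\ge\frac{\sqrt{kD}}{16\cdot513\,n}\gtrsim\frac{\sqrt{kL}}n .
$$

The larger of this bound and the bound in Step 1 is at least half their sum. ∎

### Proof of Proposition 2: Regret Does Not Certify Regret

Take $m=2^N$ equally spaced unit vectors in $\mathbb R^2$. A client selects a uniformly random subset $J$ of them and has

$$
c=(1,0),\qquad S=\operatorname{conv}\big(\{0\}\cup\{\tfrac12(1,-a):a\in J\}\big).
$$

With probability $1-(1-2^{-N})^m\ge1/2$, some vector $a^\ast$ is selected by no participant. Predict $\hat c=\frac12(\tau,a^\ast)$, where $\max\{0,\cos(2\pi/m)\}<\tau<1$.

The vertex indexed by $a^\ast$ has negative predicted cost, and every other nonzero vertex has positive predicted cost. All participants therefore choose $0$, which is optimal. The newcomer has $a^\ast\in J$ with probability $1/2$, and its regret is then $1/2$. ∎

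### Proof of Lemma 1: Leave-one-out Inequality

Take $\theta=1/(4+8C_0)$, and write $\pi=\pi_{[m]}\propto e^{-V}$, where $V(z)=\frac d2\|z\|^2+\beta\sum_if_i(z)$.

**Step 1: The total loss under $\pi$.** Fix $z^\ast\in\mathbb B$. Convexity and integration by parts give

$$
\mathbb E_\pi V-V(z^\ast)\le\mathbb E_\pi\big[\nabla V(z)^T(z-z^\ast)\big]=d .
$$

The integration is valid because $V$ is locally Lipschitz and $e^{-V}$ has Gaussian decay. It follows that

$$
\sum_i\mathbb E_\pi f_i\le\sum_if_i(z^\ast)+\frac{3d}{2\beta}. \tag{6}
$$

**Step 2: Removing one function.** Fix $i$. Let $\nu=\pi_{[m]\setminus\{i\}}$, with mean $\bar z$. The density $r=d\pi/d\nu$ is proportional to $e^{-\beta f_i}$, so $\|\nabla r\|\le\theta\sqrt d\,r$ almost everywhere. By (F2),

$$
\operatorname{Var}_\nu r\le\theta^2(1+\operatorname{Var}_\nu r),
\qquad\text{so}\qquad\|r-1\|_{L^2(\nu)}\le2\theta .
$$

**Step 3: A multiplicative comparison.** Choose $a\in\partial f_i(\bar z)$, and put

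$$
v=f_i(\bar z),\qquad A(z)=a^T(z-\bar z),\qquad\psi=(v+A)_+ .
$$

Since $f_i$ is convex and nonnegative, $\psi\le f_i$. Since $\mathbb E_\nu A=0$ and $v\ge0$,

$$
\mathbb E_\nu\psi\ge v,\qquad\mathbb E_\nu\psi\ge\mathbb E_\nu A_+=\tfrac12\mathbb E_\nu|A| .
$$

By (F3), $\|\psi\|_{L^2(\nu)}\le v+\|A\|_{L^2(\nu)}\le(1+2C_0)\,\mathbb E_\nu\psi$. Cauchy–Schwarz now gives

$$
\mathbb E_\pi f_i\ge\mathbb E_\nu[r\psi]\ge\big(1-2\theta(1+2C_0)\big)\mathbb E_\nu\psi\ge\frac v2 .
$$

Summing over $i$ and applying (6) proves the lemma. ∎

### Proof of Theorem 2: Optimal Rule

**Upper bound.** Fix $x$, and let $f_i(z)=\rho_i(x)\,\ell^\lambda_{S_i}(c_i(x),z)$. These functions are i.i.d., nonnegative, convex and $4\rho_i(x)$-Lipschitz.

If $n\ge d$, let $\bar z(x)=\bar z_{[N]}$, with $G=4M$. Apply Lemma 1 to the participants together with the newcomer. By exchangeability, the $N+1$ terms on its left side have the same expectation. Hence

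$$
\mathbb E\,\mathsf Pf(\bar z(x))\le2\min_{\mathbb B}\mathsf Pf+\frac{12M\sqrt d}{\theta(N+1)} .
$$

If $n<d$, take $\bar z(x)$ from (F4). Since $\mathsf P\rho(x)^2\le M$, its additive error is at most $4/\sqrt n$.

Set $\hat g(x)=\bar z(x)/\max\{1,\|\bar z(x)\|\}$. Positive rescaling of a prediction does not change its regret. Apply Proposition 1 at $\bar z(x)$, bound $\min_{\mathbb B}\mathsf Pf$ by $\mathsf Pf(g(x))$ for any predictor $g$, and integrate over $x$.

**Lower bound.** Let $B=\lfloor k\rfloor$, and let $\mu$ be uniform on $[M]$. Draw independent uniform signs $\sigma_{x,j}$ for $x\in[M]$ and $j\in[B]$. Given the signs, a client has type $(x,j)$ with probability $1/(2N)$. Such a client has all its covariate mass at $x$, the feasible set $[-e_j,e_j]$, and the constant objective $\sigma_{x,j}e_j/\sqrt B$. With the remaining probability, a client has $S=\{0\}$, $c=0$ and $\rho=1$.

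The predictor $g(x)=B^{-1/2}\sum_j\sigma_{x,j}e_j$ is exact in the only coordinate that matters to each client. So $F^\lambda(g)=0$.

Each type is absent from the federation with probability at least $1/2$. Its sign is then independent of $\hat g$, so its expected regret is at least $1/\sqrt B$. Averaging over the signs gives

$$
\mathbb E\operatorname{Reg}(\hat g)\ge\frac{MB}{2N}\cdot\frac1{2\sqrt B}=\frac{\sqrt B}{4n}.
$$

Some fixed choice of signs attains this bound. Finally, $B\ge k/2$ and $\sqrt k/n=\min\{1/\sqrt n,\sqrt d/n\}$. ∎

### Proof of Theorem 3: Transfer and Approximate Summands

For any $t$ and $Z$, Proposition 1 gives, on $\mathbb B^2$,

$$
\operatorname{reg}_S\le\Delta_{S+Z}\le t\Delta_{\bar S}+6\,d_H(S+Z,t\bar S)\le t(\bar\ell^\lambda+\lambda)+6\,d_H(S+Z,t\bar S). \tag{7}
$$

Taking expectations and using $\lambda\le\varepsilon$ proves $\Psi\le6\mathcal K(\varepsilon)$.

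For the converse, fix $\eta\in(0,2]$ with $\eta\ge\Psi$. Put $t=\eta/\varepsilon$ and $\Lambda=\log(8/\eta)$. Then

$$
\operatorname{reg}_S\le t\,\bar\ell^\lambda+\eta\quad\text{on }\mathbb B^2. \tag{8}
$$

For a pair with loss at most $\varepsilon$, this follows from the definition of $\Psi$. For any other pair, give it probability $\varepsilon/\bar\ell^\lambda$ and put the remaining mass on $(0,0)$.

Let $f=\xi_S$ and $h=t\sum_iq_i\Phi_{\lambda,S_i}$.

**Step 1: Comparing curvature along a line.** Fix $a,b\in\mathbb B$, and let $u(s)=a+s(b-a)$. Let $\mu_f$ and $\mu_h$ be the distributional second derivatives of $f\circ u$ and $h\circ u$. They are nonnegative measures, and $\mu_f(\mathbb R)\le4$.

Suppose $[s-r,s+r]\subset[0,1]$. Set $c=-u(s-r)$ and $\hat c=-u(s+r)$, so that $c-2\hat c=u(s+3r)$. Regret is a Bregman divergence:

$$
\operatorname{reg}_S(c,\hat c)=\max_{w\in\partial f(-\hat c)}\big[f(-c)-f(-\hat c)-w^T(\hat c-c)\big]
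=\int_{(s-r,\,s+r]}(y-s+r)\,d\mu_f(y).
$$

The quantity $t\bar\ell^\lambda(c,\hat c)$ is a Bregman divergence of $h\circ u$ between $s-r$ and $s+3r$. It is therefore at most $4r\,\mu_h([s-r,s+3r])$. By (8),

$$
r\,\mu_f([s,s+r])\le4r\,\mu_h([s-r,s+3r])+\eta. \tag{9}
$$

**Step 2: Comparing midpoint gaps.** Let $\tau(y)=\min\{y,1-y\}_+$. The midpoint gap of $f$ is

$$
\operatorname{gap}_f(a,b):=\tfrac12f(a)+\tfrac12f(b)-f\big(\tfrac{a+b}2\big)=\tfrac12\int\tau\,d\mu_f,
$$

and likewise for $h$. Choose an integer $1\le J\le C\Lambda$ with $(4/5)^J\le\eta$. For $1\le j\le J$, put

$$
s_j=\tfrac12(4/5)^j,\qquad I_j=[s_j,\tfrac54s_j],\qquad I_j^\ast=[\tfrac34s_j,\tfrac74s_j].
$$

We have $\tau\le\frac54s_j$ on $I_j$ and $\tau\ge\frac34s_j$ on $I_j^\ast$. So (9), with $s=s_j$ and $r=s_j/4$, yields

$$
\int_{I_j}\tau\,d\mu_f\le\frac{20}3\int_{I_j^\ast}\tau\,d\mu_h+5\eta .
$$

Exchanging $a$ and $b$ gives the same bound for the reflections of these intervals about $1/2$.

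Since $7/3<(5/4)^4$, each point lies in at most four of the $I_j^\ast$ and at most four of their reflections. The $I_j$ and their reflections cover $[s_J,1-s_J]$. The rest of $[0,1]$ contributes at most $4s_J\le2\eta$ to $\int\tau\,d\mu_f$. Summing gives

$$
\operatorname{gap}_f(a,b)\le54\operatorname{gap}_h(a,b)+C\eta\Lambda. \tag{10}
$$

**Step 3: Comparing all Jensen gaps.** Let $X$ be a finitely supported random vector in $\mathbb B$ with mean $\bar x$. Let $X_j$ be the average of $2^j$ independent copies of $X$, and let $X_j'$ be an independent copy of $X_j$. Then

$$
\mathbb Ef(X_j)-\mathbb Ef(X_{j+1})=\mathbb E\operatorname{gap}_f(X_j,X_j'),
$$

and likewise for $h$. Choose an integer $1\le J'\le C\Lambda$ with $2^{-J'/2}\le\eta$. Since $f$ is $1$-Lipschitz, $\mathbb Ef(X_{J'})\le f(\bar x)+\eta$. Since $h$ is convex, $\mathbb Eh(X_{J'})\ge h(\bar x)$. Summing (10) over $0\le j<J'$ therefore gives

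$$
\mathbb Ef(X)-f(\bar x)\le54\big(\mathbb Eh(X)-h(\bar x)\big)+C\eta\Lambda^2 .
$$

We also have $0\le t\xi_{\bar S}-h\le t\lambda/2\le\eta/2$. Hence the positively homogeneous function $\psi=54t\,\xi_{\bar S}-\xi_S$ satisfies

$$
\psi(\bar x)\le\mathbb E\psi(X)+\gamma,\qquad\gamma=C\eta\Lambda^2. \tag{11}
$$

**Step 4: Constructing the complementary set.** Let $u=\sum_ju_j$ be a finite sum of nonzero vectors. Apply (11) with $X=u_j/\|u_j\|$ chosen with probability proportional to $\|u_j\|$. This gives

$$
\psi(u)\le\sum_j\big(\psi(u_j)+\gamma\|u_j\|\big).
$$

Let $\chi(u)$ be the infimum of the right side over all such decompositions, allowing the empty one for $u=0$. Then $\chi$ is subadditive and positively homogeneous, and

$$
\psi\le\chi\le\psi+\gamma\|\cdot\| .
$$

So $\chi$ is the support function of a nonempty compact convex set $Z$, and $d_H(S+Z,\,54t\bar S)\le\gamma$. Hence

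$$
\mathcal K(\varepsilon)\le54\eta+\gamma\le C\eta\Lambda^2 .
$$

Take $\eta=\Psi$ if $\Psi>0$, and let $\eta\to0$ otherwise. ∎

### Proof of Proposition 3: Polyhedral Dichotomy

Call a codimension-one cone of the normal fan of $S+\bar S$ a *wall*. For each wall, let $\alpha\ge0$ and $\bar\alpha\ge0$ be the jumps of the normal derivatives of $\xi_S$ and $\xi_{\bar S}$ across it.

The set $S$ is a summand of $t\bar S$ exactly when $t\xi_{\bar S}-\xi_S$ is convex. This function is continuous and piecewise linear, and generic lines avoid all cones of higher codimension. So it is convex exactly when $\alpha\le t\bar\alpha$ on every wall. There are finitely many walls. Thus $\kappa$ is the largest ratio $\alpha/\bar\alpha$ over walls with $\alpha>0$, or zero if there are none. It is infinite exactly when some wall has $\bar\alpha=0<\alpha$.

If $\kappa<\infty$, additivity and Proposition 1 give $\operatorname{reg}_S\le\Delta_S\le\kappa\Delta_{\bar S}\le\kappa\bar\ell^0$.

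For the remaining claims, fix a wall with unit normal $e$, and a point $u$ in its relative interior with $\|u\|\le1/2$. For small $r>0$, put $\hat c=-u$ and $c=-(u-re)$, so that $c-2\hat c=u+re$. The segment from $u-re$ to $u+re$ crosses only this wall. The Bregman representations in Step 1 of the previous proof give

$$
\operatorname{reg}_S(c,\hat c)=\alpha r,\qquad\bar\ell^0(c,\hat c)=\bar\alpha r .
$$

Choosing a wall with the largest ratio proves the optimality of $\kappa$ in the first case and gives the required pair in the second. ∎
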